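# Decentralized Active Fault Isolation for Discrete Event Systems: A Decidability and Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active fault isolation, a supervisor waits until a fault is detected and then disables and forces events until the fault type can be determined. We study this problem for finite automata observed and controlled by several sites. An architecture fixes which classes of events each site observes, disables and forces, and which groups of sites must determine the type. Faults are unobservable to all sites. The sites know the supervisors in use and communicate only through the plant. We classify every fixed architecture by a family of observation sets, its *critical views*. If these form a chain of length $h\ge1$, the existence of supervisors is $h$-EXPTIME-complete and finite-state supervisors suffice. If there are none, the problem is polynomial. In all other cases it is $\Sigma^0_2$-complete, and it remains undecidable for finite-state supervisors and for a suitable constant isolation delay. Sites without actuators can be critical: one supervisor and one passive diagnoser already suffice for undecidability. The same classification holds for decentralized active diagnosis.

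## I. Introduction

Fault diagnosis of a discrete event system asks whether a fault has occurred and of which type it is [2]. When observation alone cannot answer these questions, control may help. Active diagnosis by disablement was introduced in [3], and its centralized version is EXPTIME-complete [4]. Cao, Shu and Lin [1] proposed a framework that leaves normal operation untouched. Their supervisor starts after detection and uses both disablement and forcing. They solve the synthesis problem for one site and name distributed systems as the next step.

For several sites, passive diagnosis is well understood: codiagnosability can be verified in polynomial time for a fixed number of sites [5], [6]. Modular methods for active diagnosis are developed in [7]. Supervisory control with forcing is studied in [8], and under partial observation in [9]. Undecidability is known for general decentralized observation and control problems [10], for diagnosis with an XOR fusion rule [11], and for the identification of a deviating player by a team [12]. These results do not tell us for which placements of sensors, actuators and diagnosers isolation supervisors can be synthesized.

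In synchronous distributed synthesis, the corresponding question has a classical answer. Nested information gives decidability [13]–[15], and information forks give undecidability [16]. Specifications that use knowledge positively are also decidable when all agents have nested information [17]. For fault isolation, we show that nesting of all sites is not necessary, and that nesting of the controlling sites is not sufficient.

Compared with these works, this paper makes the following contributions.

1. For the model of Section III, we give a necessary and sufficient condition on a fixed architecture for decidability: its critical views must be nested.
2. We determine the complexity on both sides. With $h\ge 1$ nested critical views, the problem is $h$-EXPTIME-complete and the worst-case isolation delay is $h$-fold exponential. Without nesting it is $\Sigma^0_2$-complete.
3. We show that a passive diagnoser can constrain synthesis as strongly as a second supervisor. The plant encrypts the fault type with a control decision, so the diagnoser can isolate the fault only if it can infer that decision. This also makes the enforcement of codiagnosability undecidable for one fully informed supervisor.

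Several ingredients come from earlier work. The upper bound adapts the tree automata method of [15] to natural projections and combines it with a verifier as in [6]. The nested counters follow [13], [18]. Masking outputs by keys supplied by the environment appears in [16]. Propagating a decision through alternating copy and rewrite instances appears in [11] and, with reversible machines, in [19].

Section II fixes notation, and Section III states the problem. Section IV solves it for nested critical views. Section V constructs plants that test what a site knows. Section VI proves the lower bounds and the classification. Section VII gives applications, and Section VIII concludes.

## II. Background

A plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ generating the language $L(G)$. Its fault events are partitioned into types $1,\dots,k$. As in [1], every state has an active event, and no string contains faults of two types. We write $\ell(s)$ for the type occurring in $s$, with $\ell(s)=0$ if $s$ is fault-free. After a product with a label automaton, $\ell(s)$ is determined by the state reached.

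Unobservable cycles are excluded in [1]. Our algorithms do not need this assumption, and the plants in our lower bounds satisfy it for every site.

Let $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. The class $h$-EXPTIME consists of the problems decidable in time $\exp_h(\mathrm{poly})$. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$, and $\oplus$ for addition modulo 2.

A *tree* over a finite set $\Delta$ is a map from $\Delta^*$ to a finite set of labels. It is *regular* if a finite-state machine computes it. We use four standard facts.

* **F1** [20]. Consider an alternating parity tree automaton with $m$ states, which may stay at its current node. It can be converted into an equivalent nondeterministic parity tree automaton with $2^{\mathrm{poly}(m,|\Delta|)}$ states and $\mathrm{poly}(m,|\Delta|)$ priorities. The time is polynomial in this state bound and the input size.
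* **F2** [21]. Parity games have positional winning strategies. A game of size $m$ with $c$ priorities can be solved in time $m^{O(c)}$. This decides emptiness of a nondeterministic parity tree automaton and, if it is nonempty, yields an accepted regular tree with no more states than the automaton.
* **F3** [22]. For $h\ge1$, $h$-EXPTIME equals alternating space $\exp_{h-1}(\mathrm{poly})$.
* **F4** [23]. Consider a deterministic Turing machine started on blank tape, with some instructions marked. Whether it executes marked instructions only finitely often is $\Sigma^0_2$-complete; this is the finiteness problem for recursively enumerable sets. Whether it executes none is $\Pi^0_1$-complete. Whether it halts is $\Sigma^0_1$-complete.

## III. Problem Statement

Events that are observed, disabled and forced by the same sites are grouped into a *port*.

**Definition 1.** An *architecture* $\mathcal A$ consists of:

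* a finite set $I$ of sites and a finite set $T$ of ports;
* for each site $i$, sets $V_i,C_i,E_i\subseteq T$ of ports that it observes, can disable and can force, with $V_i\neq\emptyset$;
* a *hidden* port, which belongs to none of these sets;
* a nonempty family $\mathcal D$ of nonempty subsets of $I$, called *groups*.

A *plant over* $\mathcal A$ assigns a port to each event, and assigns the hidden port to all fault events.

A port may carry any number of events. We call $V_i$ the *view* of site $i$. The natural projection onto the events whose ports lie in $V$ is $P_V$, and $P_i=P_{V_i}$.

Every group must contain a site that determines the fault type. Thus $\mathcal D=\{I\}$ asks that some site isolate the fault, while $\mathcal D=\{\{i\}:i\in I\}$ asks that all sites do.

A *supervisor* is a tuple $S=(S_i)_{i\in I}$. For each local observation $t$, the decision
$$S_i(t)=\langle\omega_{e,i}(t),\omega_{d,i}(t)\rangle$$
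consists of an event that $i$ can force, or the symbol $\sim$ for none, and a set of events that $i$ can disable. The decision $\langle\sim,\emptyset\rangle$ is *idle*. As in [1], a site forces only immediately after an observation. The set of events forced after $s$ is therefore
$$F(s)=\{\omega_{e,i}(P_i(s)): s\text{ ends with an event observed by }i\}\setminus\{\sim\}.$$

**Definition 2.** The language $L(S/G)$ contains $\varepsilon$. It contains $s\sigma$ if and only if $s\in L(S/G)$, $s\sigma\in L(G)$, and either

* $\sigma\in F(s)$, or
* $F(s)=\emptyset$ and $\sigma\notin\omega_{d,i}(P_i(s))$ for all $i$.

Site $i$ *knows the type* at a faulty string $s\in L(S/G)$ if $\ell(w)=\ell(s)$ for all $w\in L(S/G)$ with $P_i(w)=P_i(s)$. This property is preserved when $s$ is extended, when the view is enlarged, and when the closed-loop language is reduced.

**Definition 3.** A supervisor $S$ is *valid with delay* $n$ if:

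1. $S_i(P_i(s))$ is idle for every site $i$ and every fault-free $s\in L(G)$;
2. $s\sigma\in L(G)$ for all $s\in L(S/G)$ and $\sigma\in F(s)$;
3. every $s\in L(S/G)$ has a proper extension in $L(S/G)$;
4. if $s\in L(S/G)$ has at least $n$ events after its first fault, then every group contains a site that knows the type at $s$.

It is *valid* if it is valid with some delay.

Condition 1 says that a site acts only after it has detected a fault. Conditions 2 and 3 are feasibility and liveness.

**Decentralized active fault isolation problem, DAFIP($\mathcal A$).** Given a plant over $\mathcal A$, decide whether a valid supervisor exists.

For one site, this is the problem solved in [1]. The next definition discards redundant actuators and diagnosers. Maximality of views always refers to inclusion. For a group $D$, let
$$\downarrow\! D=\{j\in I: V_j\subseteq V_i\text{ for some }i\in D\}.$$
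Call $D$ *minimal* if no $D'\in\mathcal D$ satisfies $\downarrow\! D'\subsetneq\,\downarrow\! D$. Condition 4 holds for all groups if it holds for the minimal ones.

**Definition 4.** A view is

* *active* if, for some port, it is maximal among the views of the sites that can disable this port, or maximal among those of the sites that can force it;
* *reporting* if it is maximal among the views of the sites in some minimal group;
* *critical* if it is active, or if it is reporting and some active view is not contained in it.

**Example 1.** Let site 1 be the only site with actuators, and let $\mathcal D=\{\{2\}\}$. If $V_1\subseteq V_2$, then $V_1$ is the only critical view. Otherwise both $V_1$ and $V_2$ are critical, although site 2 cannot act.

## IV. Solutions for Nested Critical Views

**Lemma 1.** If a valid supervisor exists, then there is one in which every site whose view is not active is always idle.

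*Proof.* Let $S$ be valid. For each site $i$ and port $\tau\in C_i$, choose a delegate $j$ with $\tau\in C_j$ and $V_j\supseteq V_i$, whose view is maximal among the sites that can disable $\tau$. Choose delegates for forcing in the same way. Delegates have active views, and $P_j(s)$ determines $P_i(s)$.

Define $S'$ as follows. Site $j$ carries out all disablements delegated to it. After observing an event, it collects the forcing decisions delegated to it by sites that also observed that event. If there are any, it forces one of them.

At every string, the union of the disabled sets is unchanged. Moreover $F'(s)\subseteq F(s)$, and $F'(s)$ is empty only if $F(s)$ is. Hence $L(S'/G)\subseteq L(S/G)$, and conditions 1–4 are preserved. ∎

Suppose now that the critical views form a chain $W_1\subsetneq\dots\subsetneq W_h$ with $h\ge1$. The view $W_h$ contains all active views, so it is critical only because it is active.

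Every reporting view either equals some $W_j$ or contains $W_h$. The distinct maximal views of a group are incomparable. Consequently, every minimal group is of one of two kinds:

* *low*: its only maximal view is some $W_j$ with $j<h$;
* *high*: all its maximal views contain $W_h$.

Let $\Delta_j$ be the set of events with ports in $W_j$. By adding unused events, we may assume it is nonempty. A *design* is a tuple of maps $R_j:\Delta_j^*\to\Lambda_j$. A label in $\Lambda_j$ consists of a decision for each site of view $W_j$, together with a *verdict* in $\{0,\dots,k\}$.

A design defines a supervisor in which all other sites are idle. The verdict of a low group is the verdict of its level. The *tree of the design* is
$$t\mapsto\big(R_1(P_{W_1}(t)),\dots,R_h(t)\big),\qquad t\in\Delta_h^*.$$

**Lemma 2.** One can construct in exponential time an automaton $A_h$ as in F1, with polynomially many states, such that:

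1. if a valid supervisor exists, then $A_h$ accepts the tree of some design;
2. if $A_h$ accepts the tree of a design, and this tree is regular with $M$ states, then the supervisor of the design is valid with delay $M\cdot\mathrm{poly}(|G|)$.

*Proof.* A *defect* of a design is one of the following.

* (a) A finite closed-loop string $s$ at which condition 1, 2 or 3 fails, or at which the verdict of a low group is neither $0$ nor $\ell(s)$.
* (b) An infinite faulty closed-loop string along which the verdict of some low group is always $0$.
* (c) For a high group with maximal views $U_1,\dots,U_r$: an infinite closed-loop string $s$ with a fault of some type $x$, and finite or infinite closed-loop strings $w_1,\dots,w_r$ without faults of type $x$, such that $P_{U_a}(w_a)=P_{U_a}(s)$ for all $a$.

A shortest string violating condition 1 lies in the closed loop. So (a) covers every violation of that condition.

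A nondeterministic automaton can search for a defect while walking down the tree. It guesses $s$ event by event and stores the plant state and the last event. It moves to a child on events of $\Delta_h$, and otherwise stays. The stored data and the current label determine which events Definition 2 permits.

For (c), it guesses $x$ and stores the same data for each $w_a$. When $s$ is extended by an event $\sigma$ visible in $U_a$, it extends $w_a$ by a permitted string of events invisible in $U_a$, followed by $\sigma$. Since $U_a\supseteq W_h$, all these strings are at the same tree node. The possible extensions are therefore found by graph reachability under the current label.

This search automaton has polynomially many states, since $\mathcal A$ is fixed. Its acceptance is a Büchi condition: a finite defect has been found, or the guess continues forever with $s$ faulty. Let $A_h$ be its dual. It accepts the tree of a design exactly when the design has no defect.

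For statement 1, take the supervisor of Lemma 1. Let each verdict be the type known at that level, or $0$ if none is known. Validity excludes all defects.

For statement 2, conditions 1–3 follow from (a). Also by (a), a nonzero verdict of a low group implies that a site in the group knows the type from then on. Suppose condition 4 fails for a minimal group at $s$. Then the search for (b) or (c) can follow all of $s$. If $s$ continues after its fault for more than $M$ times the number of search states, a pair of a search state and a tree state repeats after the fault. Iterating that segment gives a defect. ∎

**Theorem 1.** If the critical views form a chain of length $h\ge0$, then DAFIP($\mathcal A$) is decidable in time $\exp_h(\mathrm{poly}(|G|))$. For a solvable instance, a valid finite-state supervisor can be computed within this time. Its size and delay obey the same bound.

*Proof.* If $h=0$, no site can act. Treat all groups as high, and search for defects (c) on a tree with one node. This is a cycle search in a graph of polynomial size, and the pumping argument above gives a polynomial delay.

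Let $h\ge1$. For $j=h,\dots,1$, convert $A_j$ into a nondeterministic automaton $N_j$ by F1. If $j>1$, define $A_{j-1}$ on trees $\mathcal T:\Delta_{j-1}^*\to\Lambda_1\times\dots\times\Lambda_{j-1}$ by the following acceptance game.

At node $t$ and state $q$ of $N_j$, the automaton chooses $\lambda\in\Lambda_j$ and a transition $(q_\sigma)_{\sigma\in\Delta_j}$ of $N_j$ from $q$ on the label $(\mathcal T(t),\lambda)$. The opponent chooses $\sigma\in\Delta_j$. Play continues in state $q_\sigma$, at node $t\sigma$ if $\sigma\in\Delta_{j-1}$ and at node $t$ otherwise. The priorities are those of $N_j$.

A strategy in this game is a function of the opponent's choices, which form a word in $\Delta_j^*$. A winning strategy is thus precisely a map $R_j$ together with an accepting run of $N_j$ on the tree
$$u\mapsto(\mathcal T(P_{W_{j-1}}(u)),R_j(u)).$$
By induction, $N_1$ is nonempty if and only if $A_h$ accepts the tree of some design.

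The automaton $N_j$ has $\exp_{h-j+1}(\mathrm{poly})$ states and $\exp_{h-j}(\mathrm{poly})$ priorities. By F2, emptiness of $N_1$ is decidable in time $\exp_h(\mathrm{poly})$. If $N_1$ is empty, Lemma 2 shows that no valid supervisor exists.

Otherwise F2 gives a regular $R_1$. The game for $A_1$ on this tree is finite, and a positional winning strategy gives a finite-state $R_2$. Continuing upwards gives a finite-state design whose tree has $\exp_h(\mathrm{poly})$ states. Lemma 2 completes the proof. ∎

**Proposition 1.** For every architecture, DAFIP($\mathcal A$) is in $\Sigma^0_2$. With a prescribed delay it is in $\Pi^0_1$. Restricted to finite-state supervisors it is in $\Sigma^0_1$.

*Proof.* Supervisors form a countable product of finite sets. Failure of validity with delay $n$ is witnessed by finitely many strings, and can be checked from finitely many decisions. By compactness, no supervisor is valid with delay $n$ if and only if some finite set of witnesses refutes all supervisors. This is recursively enumerable. Quantifying over $n$ gives $\Sigma_2^0$.

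A finite-state supervisor gives a finite closed loop. Conditions 1–3 are then reachability questions, and condition 4 is decided as in the case $h=0$. So valid finite-state supervisors can be enumerated. ∎

## V. Plants That Test Knowledge

Fix an architecture and an active view $W$. The constructions below must work whichever other sites can observe, disable or force the events they use.

### A. Routines

We describe plants by finite-state programs with two kinds of elementary steps. At a *choice*, only hidden events are active. At an *emission*, exactly one event is active.

To *broadcast* a signal is to emit a copy of it on each observed port, in a fixed order. Each routine below begins by broadcasting its name and its view argument, but not its bit argument. The one exception is Fault, which broadcasts its name at the end. Every site can therefore follow the sequence of routines.

**Fault.** Choose a bit $x$ by executing a fault event of type $x+1$, and store $x$.

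**Reveal.** Broadcast $x$, and then broadcast ticks forever.

**Hide.** Broadcast ticks forever.

**Send$(V,b)$.** Choose bits $(y_p)_{p\in V}$ with $\bigoplus_p y_p=b$, and emit each $y_p$ on port $p$, in a fixed order.

A site whose view contains $V$ can read $b$. By flipping a bit on a port in $V\setminus V'$, we also obtain:

> $(*)$ If $V'\not\supseteq V$, every execution of Send$(V,b)$ has the same $V'$-projection as some execution of Send$(V,1-b)$.

**Ask$(V)$, for active $V$.** Fix a port $\tau$, a mechanism (disablement or forcing), and a site $a_V$ of view $V$ that witness that $V$ is active. Two events $e_0,e_1$ on $\tau$ are reserved for Ask.

The plant chooses between a *real branch* and several *decoys*. The real branch leads to a state $q_d$ where $e_0$ and $e_1$ are active. If $e_b$ occurs there, the routine returns $b$.

* *Disablement.* The state $q_d$ is entered by a hidden event and has no other active events. For each $p\in V$ and bit $b$ there is a decoy. It emits a warning on $p$, a hidden event and $e_b$, and then calls Reveal.
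* *Forcing.* The state $q_d$ is entered by emitting a prompt on a fixed port of $V$. It has one further active event, which is hidden and leads to Hide. For each $p\in V$ there is a decoy. It emits a warning on $p$, the prompt and a hidden event, and then calls Reveal.

**Move.** Choose a mask $r$, call Send$(W,r)$, and obtain $b$ from Ask$(W)$. The *value* of the Move is $b\oplus r$. An execution of Move always means one that takes the real branch.

**Test$(V,\beta)$, for critical $V$ and a bit $\beta$.**

* If $V$ is active, call Ask$(V)$. Call Reveal if it returns $\beta$, and Hide otherwise.
* If $V$ is not active, fix a minimal group $D$ in which $V$ is maximal. Call Send$(V_j,x)$ for each $j\notin\,\downarrow\! D$. Then call Send$(V,x\oplus\beta)$ and broadcast ticks forever. This is a *passive* Test.

Our main programs call Fault at most once, and call no routine other than Send before it. They never inspect $x$ themselves. The event set depends only on $\mathcal A$.

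### B. Properties

Call a string *early* if it contains the choice of $x$ and has entered neither Reveal nor a passive Test. Its *twin* is obtained by reversing the choice of $x$.

**Lemma 3.** Let $S$ be valid.

1. At choices and emissions, the closed loop permits every active event.
2. The twin of an early closed-loop string is in the closed loop. Early closed-loop strings have boundedly many events after the choice of $x$, and Hide is never entered.
3. The set of bits that Ask$(V)$ can return after a closed-loop string $s$ is nonempty and depends only on $P_V(s)$.

*Proof.* 1) Hidden events cannot be disabled or forced, so any forcing at a choice is infeasible. At an emission, liveness requires the only active event to be permitted.

2) Twins have the same projections and the same active events at corresponding prefixes. They therefore receive the same control. So no site knows the type at an early string, and condition 4 gives the bound. Entering Hide would violate this bound.

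3) Nonemptiness follows from liveness and statement 2. Let $j$ be a site with $V_j\ne V$ that can use the chosen mechanism on $\tau$. By maximality of $V$, there is a port $p\in V\setminus V_j$.

In the disablement version, site $j$ has the same observation at $q_d$ as just before $e_b$ in the decoy $(p,b)$. Both states are entered by hidden events, so nothing is forced there. Liveness in the decoy shows that $j$ does not disable $e_b$.

In the forcing version, site $j$ has the same observation at $q_d$ as just after the prompt in decoy $p$, and the last event is the same. Forcing is infeasible in the decoy, so $j$ does not force at $q_d$. A site that cannot force $\tau$ has no feasible forcing at $q_d$.

In both versions, only sites of view $V$ affect the events permitted at $q_d$. ∎

The next lemma puts passive diagnosers and supervisors on the same footing.

**Lemma 4.** Let $S$ be valid. Suppose the plant can call Test$(V,\beta)$ after the closed-loop string $s$, and Test$(V,\beta')$ after the closed-loop string $s'$. If $P_V(s)=P_V(s')$, then $\beta=\beta'$.

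*Proof.* If $V$ is active, Ask$(V)$ can return the same bit in both Tests. Since Hide is never entered, that bit equals both $\beta$ and $\beta'$.

Let the Test be passive, and suppose $\beta\neq\beta'$. By passing to twins, assume $x=1$ in $s$ and $x=0$ in $s'$. The last Send then carries the same bit after both strings. Extend $s$ through the Test and arbitrarily many ticks to a string $z$.

Consider $i\in D$. For $j\notin\,\downarrow\! D$ we have $V_i\not\supseteq V_j$. By $(*)$, the calls Send$(V_j,0)$ can be made to look to $i$ exactly like the calls Send$(V_j,1)$ in $z$.

* If $V_i=V$, extend $s'$ in this way and copy the last Send from $z$.
* If $V_i\neq V$, then $V_i\not\supseteq V$ by maximality. Extend the twin of $s$ in this way, and apply $(*)$ to the last Send as well.

In either case, after adding ticks, we obtain a closed-loop string with $x=0$ and the same $V_i$-projection as $z$. So no site in $D$ knows the type at $z$. This contradicts condition 4. ∎

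Other sites may observe $e_0$ and $e_1$, so a supervisor could try to use these events as messages. The following lemma shows when this is impossible.

**Lemma 5.** Let $S$ be valid, and let $V=W$ or $V\not\supseteq W$. Let $s,s'$ be closed-loop strings ending just before a Move, with $P_V(s)=P_V(s')$. Suppose that any two closed-loop executions of the Move after $s'$ with equal $V$-projections have equal values. Then every closed-loop execution $z$ of the Move after $s$ has the same $V$-projection as some closed-loop execution after $s'$.

*Proof.* If $V=W$, then $z$ itself is possible after $s'$ by Lemma 3.

Otherwise, let $z$ end with $e_b$. By $(*)$, for both masks $r=0,1$ we can execute Send$(W,r)$ after $s'$ with the $V$-projection it has in $z$. If neither execution can be completed by $e_b$, then both can be completed by $e_{1-b}$. The two resulting executions have equal $V$-projections and different values, a contradiction. ∎

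We also need a way to construct valid supervisors. The *$V$-record* of a string lists the routines called so far and the bits that the main program has sent to views contained in $V$. A site of view $V$ can extract it from its observation by a finite transducer.

**Lemma 6.** Suppose a rule prescribes the value of each Move as a function of the $W$-record. Suppose that, when the rule is followed,

1. the main program never calls Hide;
2. in every call Test$(V,\beta)$, the bit $\beta$ is a function of the $V$-record;
3. Reveal or a Test is called within a bounded number of events after Fault.

Then a valid supervisor exists. Its delay exceeds the bound in 3 by at most a constant depending on $\mathcal A$. It is finite-state if the rule and the functions in 2 are finite-state.

*Proof.* Site $a_V$ can make Ask$(V)$ return any bit $b$ determined by its observation. In the disablement version, it disables $e_{1-b}$ from the start of Ask until it sees a warning or the next routine name. In the forcing version, it forces $e_b$ after a prompt not preceded by a warning. Neither policy blocks a decoy or forces an inactive event.

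In a Move, let $a_W$ return the prescribed value plus the mask, modulo 2. In an active Test, let $a_V$ return $\beta$. All other decisions are idle. Conditions 1–3 of Definition 3 hold, and Hide is never entered.

After the broadcast of $x$ in Reveal, all sites know the type. After the Sends of a passive Test, so do all sites outside $\downarrow\! D$. Sites whose view contains $V$ also know it, since they know $\beta$ and $x\oplus\beta$.

Finally, consider a group $D'$ with no site outside $\downarrow\! D$. By minimality, $\downarrow\! D'=\,\downarrow\! D$, so $D'$ contains a site whose view contains $V$. Thus condition 4 holds for every group. ∎

## VI. Lower Bounds and Classification

### A. Incomparable critical views

**Theorem 2.** If two critical views are incomparable, then DAFIP($\mathcal A$) is $\Sigma^0_2$-hard. Its restriction to finite-state supervisors is $\Sigma^0_1$-hard. For a constant $n_0$ depending only on $\mathcal A$, the existence of a supervisor valid with delay $n_0$ is $\Pi^0_1$-hard.

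*Proof.* We first choose incomparable critical views $U,V$ and an active view $W\supseteq U$. If some active view is incomparable with a critical view, take these as $U=W$ and $V$. Otherwise take any incomparable critical $U,V$. Then $U$ is not active, so some active $W$ is not contained in $U$. Since $W$ and $U$ are comparable, $U\subsetneq W$. In both cases, each of $U$ and $V$ satisfies the condition on the view in Lemma 5.

*Encoding.* Let $M$ be a machine as in F4, with a one-way tape whose left end it never leaves. We use nonempty words with two tracks. The first holds a configuration. The second holds a list of instructions followed by blanks. A word is *initial* if it holds the initial configuration and the empty list.

The word $\mathrm{next}(u)$ is obtained by executing one instruction and writing it in the first blank of the second track. It has the same length as $u$, and is undefined if no instruction applies or a track is too short. The map next is injective, because the last listed instruction can be undone. No initial word is in its range. A finite automaton can recognize the pairs $(u,\mathrm{next}(u))$ letter by letter.

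Let $\rho(u)=1$ if a marked instruction applies to $u$, and $\rho(u)=0$ otherwise. Call $u$ *reachable* if it is obtained from an initial word by iterating next. Define $\nu(u)=1$ for initial words, and
$$\nu(\mathrm{next}(u))=\nu(u)+\rho(u)$$
for reachable $u$. Set $\nu(u)=0$ for unreachable $u$.

By injectivity, $\mathrm{next}(u)$ is reachable only if $u$ is. Since words may be arbitrarily long, $\nu$ is bounded if and only if $M$ executes marked instructions finitely often.

*The plant.* The plant chooses a mode and generates a pair $(u,v)$ letter by letter, using a finite automaton without dead ends.

* In *copy mode*, $v=u$ and $\rho=0$.
* In *step mode*, $v=\mathrm{next}(u)$ and $\rho=\rho(u)$.

It sends fixed-length binary codes of the letters of $u$ to $U$, and those of $v$ to $V$. It remembers $\rho$ and whether $u$ is initial.

It then calls Fault and performs Moves with values $\beta_0,\beta_1,\dots$. After Move $t$ it proceeds as follows.

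1. It calls Hide if $u$ is initial and $\beta_t\neq[t=0]$, or if $t\ge1$ and $(\beta_{t-1},\beta_t)=(0,1)$.
2. Otherwise it chooses among Test$(U,\beta_t)$, Test$(V,\beta_{\max(t-\rho,0)})$ and continuing.
3. If it continues, it calls Reveal when $t\ge1$ and $\beta_{t-1}=0$. Otherwise it performs the next Move.

*If $\nu$ is bounded, a valid supervisor exists.* Use the rule
$$\beta_t=[t<\nu(u)].\tag{1}$$
This is a function of the $U$-record, and hence of the $W$-record. Hide is not called, and only Moves $0,\dots,\nu(u)+1$ occur. In both modes, the bit tested for $V$ is $[t<\nu(v)]$, whether or not $u$ is reachable. This is a function of the $V$-record, so Lemma 6 applies.

*If a valid supervisor exists, $\nu$ is bounded.* We show by induction along next that (1) holds in every closed-loop string whose first word $u$ is reachable. For initial words this follows from step 1.

Assume the claim for $u$, and let $v=\mathrm{next}(u)$. Consider a closed-loop string in copy mode for $(v,v)$ that ends with Move $t\le\nu(v)$. We construct a closed-loop string in step mode for $(u,v)$ with the same $V$-projection.

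The Sends to $V$ are copied. The Sends to $U$ are matched by $(*)$, because $V\not\supseteq U$. Since $t\le\nu(u)+1$, the induction hypothesis shows that Moves $0,\dots,t$ can all take place in step mode and that their values are fixed. Lemma 5 therefore matches them one by one.

Lemma 4 for $V$ now shows that the copy-mode value is $[t<\nu(v)]$. By steps 1 and 3, Move $\nu(v)+1$ has value $0$ and is the last. This proves the claim for $v$ in copy mode.

Next consider step mode with first word $v$, and use induction on $t$. The earlier values satisfy (1), so $t\le\nu(v)+1$. Because $U\not\supseteq V$, the same construction gives a copy-mode string for $(v,v)$ with the same $U$-projection through Move $t$. Lemma 4 for $U$ gives $\beta_t=[t<\nu(v)]$. The claim follows.

Thus, for each reachable $u$, some early closed-loop string contains $\nu(u)+2$ Moves. By Lemma 3, $\nu$ is bounded. This proves $\Sigma^0_2$-hardness.

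*Finite-state supervisors.* Mark all instructions. If $M$ does not halt, no valid supervisor exists. If it halts, the reachable words are finitely many up to trailing blanks. A finite automaton then computes $\nu$, and Lemma 6 gives a finite-state supervisor.

*Constant delay.* In step 1, also call Hide if $\beta_1=1$. If no marked instruction is executed, then $\nu\le1$. Rule (1) uses at most three Moves and gives a delay $n_0$ depending only on $\mathcal A$. Otherwise $\nu(u)=2$ for some $u$. The induction above then shows that a valid supervisor would enter Hide, which is impossible. ∎

### B. Nested critical views

**Theorem 3.** If the critical views form a chain of length $h\ge1$, then DAFIP($\mathcal A$) is $h$-EXPTIME-hard. Moreover, there are solvable plants of size $\mathrm{poly}(m)$ for which every valid supervisor has delay at least $\exp_h(m)$.

*Proof.* Let the chain be $W_1\subsetneq\dots\subsetneq W_h=W$. By F3, it suffices to simulate a fixed alternating machine $M$ on input $w$ in space $\exp_{h-1}(m)$, where $m\ge|w|+2$ is polynomial in $|w|$. We assume that every nonaccepting configuration has two successors, indexed $0$ and $1$. The machine accepts if the existential player can force an accepting state.

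Put
$$B_h=m,\qquad B_{j-1}=B_j2^{B_j}\quad(2\le j\le h).$$
Then $B_1\ge\exp_{h-1}(m)$.

*Streams.* The plant calls Fault and then works in rounds. In each round, one symbol of each of $h$ streams is written by a fixed number of Moves. The *correct* content of stream $j$ consists of blocks of length $B_j$, with an end flag on the last symbol of each block.

* Stream 1 starts in the first round and lists successive configurations of $M$, beginning with the initial one. Each symbol also carries an unconstrained *choice bit*. In every round the plant sends an arbitrary bit to $W_1$. The successor is selected in the last round of a block: by the choice bit if the configuration is existential, and by the plant's bit if it is universal.
* Stream $j$, for $2\le j\le h$, lists the numbers $0,\dots,2^{B_j}-1$ in binary, least significant bit first. The plant regards it as finished after its first block consisting of ones. Before its start and after its end, its correct symbol is a fixed idle symbol.
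* Stream $h+1$ is an internal counter of the plant that runs for $m$ rounds.

Thus a correct stream $j+1$ lasts exactly $B_j$ rounds.

*Rounds.* At the start of a round, for $j=2,\dots,h+1$ in order, the plant may start stream $j$ if stream $j-1$ is running and stream $j$ has never been started. For each $2\le j\le h$, it sends to $W_j$ a bit saying whether stream $j$ starts now. It also sends its bit to $W_1$.

It then reads the symbols of streams $h,h-1,\dots,1$, in this order. Each Move is immediately subject to the following checks. A failed check leads to Hide. Choice bits are not checked.

* **C0.** A stream that is not running writes the idle symbol.
* **C1.** If streams $j$ and $j+1$ start in the same round, then while stream $j+1$ runs, stream $j$ writes its correct first block. Its end flag is set exactly in the last round of stream $j+1$.
* **C2.** Suppose stream $j$ was running in round $t_0$ and stream $j+1$ starts in round $t_0+1$. In the last round of stream $j+1$, stream $j$, if still running, writes the successor of its symbol from round $t_0$.

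Here the successor of a symbol is the correct symbol at the same position in the next block. It has the same end flag. In a counter, its bit is flipped exactly when all earlier bits of its block are ones. In stream 1, it is determined by three adjacent cells and the selected transition.

Since $B_j\ge2$, these data are available before round $t_0+B_j$. Since stream $j+1$ is read before stream $j$, the plant knows in time whether the current round is the last one of stream $j+1$.

After each Move of stream $j$ that passes the checks, with value $\beta$, the plant may call Test$(W_j,\beta)$. It calls Reveal at the end of a round that completes an accepting block of stream 1. It needs only constant memory and two counters bounded by $m$, so it can be constructed in polynomial time.

*If $M$ accepts, a valid supervisor exists.* Write all streams correctly, making existential choices by a winning strategy. All checks succeed. The values of stream $j$ are functions of the $W_j$-record, and acceptance occurs within a bounded number of rounds. Apply Lemma 6.

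*Every valid supervisor writes correct streams.* We use induction on the index $\mu$ of a Move, simultaneously for all closed-loop strings. Let $s$ end with Move $\mu$, belonging to stream $j$ in round $t$. Choice bits are always correct, and C0 covers streams that are not running. Otherwise, let stream $j$ have started in round $t_j$.

Consider the following schedule. The bits sent to $W_1,\dots,W_j$ by the main program are those of $s$. Stream $j+1$ starts in round $t_j$ if $t<t_j+B_j$, and in round $t-B_j+1$ otherwise. No higher stream is started.

We build a closed-loop string $s'$ through Move $\mu$ with this schedule and with $P_{W_j}(s')=P_{W_j}(s)$, one routine at a time. Sends to $W_1,\dots,W_j$ are copied, and Sends to higher views are matched by $(*)$. Moves are matched by Lemma 5, whose hypothesis holds for the following reasons.

* For a Move of stream $i\le j$, equal $W_j$-projections give equal $W_i$-projections. Lemma 4 then gives equal values.
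* A Move of stream $i>j$ precedes Move $\mu$. By induction, its value is fixed by the schedule.

Lemma 4 also shows that streams $1,\dots,j$ have the same values in $s'$ as in $s$. Hence the schedule remains admissible, and Reveal is not called earlier in $s'$.

In $s'$, all Moves before $\mu$ are correct. This includes those of stream $j+1$ in round $t$. So C1 or C2 compares Move $\mu$ with its correct value. Since Hide is never entered, the Move is correct in $s'$, and therefore in $s$.

*If $M$ does not accept, no valid supervisor exists.* Under a valid supervisor, stream 1 is a computation of $M$. The plant can choose its bits so that this computation never accepts, and can avoid all Tests and decoys. This gives early strings that continue arbitrarily long after Fault, contrary to Lemma 3.

For the delay bound, take a deterministic $M$ that counts for at least $\exp_h(|w|)$ steps within the allowed space and then accepts. Every valid supervisor admits an early string that writes this entire computation. ∎

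### C. The classification

Combining Theorems 1–3 and Proposition 1 gives the main result.

**Theorem 4.** Let $\mathcal A$ be a fixed architecture.

1. If there is no critical view, then DAFIP($\mathcal A$) is decidable in polynomial time.
2. If the critical views form a chain of length $h\ge1$, it is $h$-EXPTIME-complete. Finite-state supervisors suffice, and the worst-case optimal delay is $h$-fold exponential.
3. Otherwise it is $\Sigma^0_2$-complete. It is $\Sigma^0_1$-complete for finite-state supervisors, and $\Pi^0_1$-complete for a suitable constant delay.

The lower bounds use two fault types and an event set depending only on $\mathcal A$. In their plants, every site detects every fault within a constant number of events.

*Decentralized active diagnosis* is the variant with one fault type in which condition 1 of Definition 3 is dropped, so that control may begin before detection. When $\mathcal D=\{I\}$ and no site can force, it is the problem of enforcing codiagnosability and liveness by disablement.

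**Corollary 1.** Statements 1–3 of Theorem 4 also hold for decentralized active diagnosis.

*Proof.* In Section IV, omit condition 1. In Section V, let the event choosing $x=0$ be hidden but not faulty. The proof of Lemma 3 applies to whichever twin has $x=1$, and so gives the bound for both twins. The proof of Lemma 4 already uses condition 4 only at a string with $x=1$. The remaining arguments are unchanged. ∎

## VII. Applications

Consider lighting systems like the one in [1], with a port $c$ for lamp commands and ports $a,b$ for two illuminance sensors. A gateway can force and disable $c$. Monitors have no actuators. Theorem 4 gives the following complexities over all plants with the indicated architecture.

| Gateway view | Monitor views | Who must isolate | Complexity |
|---|---|---|---|
| $\{c,a,b\}$ | none | the gateway | EXPTIME-complete |
| $\{c\}$ | $\{c,a\}$, $\{c,b\}$ | some monitor | EXPTIME-complete |
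| $\{c,a,b\}$ | $\{c,a\}$ | the monitor | 2-EXPTIME-complete |
| $\{c,a\}$ | $\{c,b\}$ | the monitor | $\Sigma^0_2$-complete |
| $\{c,a,b\}$ | $\{c,a\}$, $\{c,b\}$ | some monitor | $\Sigma^0_2$-complete |

The second row is decidable although the monitors are incomparable. Connecting both sensors to the gateway turns it into the last row, which is undecidable.

Undecidability persists for a supervisor that sees every event, including the fault. This case lies outside Definition 1, but has a short direct proof. Call a prefix-closed language $K$ *codiagnosable* if condition 4 holds with some delay for the group $\{1,2\}$, with $K$ in place of $L(S/G)$.

**Proposition 2.** Given a plant with one fault type, a set of controllable events and two passive diagnosers, it is undecidable whether $L(G)$ has a nonempty, prefix-closed, live, controllable and codiagnosable sublanguage.

*Proof.* Generate $(u,v)$ as in Theorem 2. Show $u$ only to diagnoser 1 and $v$ only to diagnoser 2. Then offer $e_0$ and $e_1$, which are the only controllable events and are invisible to both diagnosers. After $e_\beta$, the plant invisibly either fails ($x=1$) or does not ($x=0$).

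If $u$ is initial and $\beta=0$, or if $\rho(u)=1$ and $\beta=1$, the plant just ticks forever. Otherwise it publicly selects a diagnoser, shows $x\oplus\beta$ to that diagnoser alone, and ticks forever.

Let $K$ be a sublanguage as required. By controllability and liveness, it allows some $\beta$ for every generated pair. It must avoid the two cases that only tick.

Suppose it allows different values of $\beta$ for two pairs with the same $u$. Select diagnoser 1 after both, with a fault after the first pair only. Diagnoser 1 confuses these two strings, and diagnoser 2 confuses the faulty one with its twin. This contradicts codiagnosability. The same argument applies to pairs with the same $v$.

The value $\beta=1$ therefore propagates through copy and step pairs to all reachable words. Hence $M$ executes no marked instruction.

Conversely, if $M$ executes none, allow only $\beta=[u\text{ is reachable}]$. This equals $[v\text{ is reachable}]$, so the selected diagnoser can recover $x$. The result follows from F4. ∎

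## VIII. Conclusions

We have classified decentralized active fault isolation and active diagnosis for every fixed architecture in the sense of Definition 1. Synthesis is decidable exactly when the critical views are nested, and their number gives the complexity. A nonredundant diagnoser that misses some observation of a nonredundant supervisor counts as an additional supervisor, because the plant can require it to infer control decisions.

The classification concerns all plants over an architecture. It remains to identify structural restrictions on plants that allow synthesis within the undecidable architectures, and to treat isolation with a small probability of error.
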